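\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ERM}{\textsf{ERM}}

\title{Privacy of Randomized Quantization via Averaging:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized quantization gives discrete, unbiased and differentially private reports of a number in $[-c,c]$. Cai, Zhang and Khalili state that their exponential randomized mechanism, with parameter $\gamma$ and $m$ uniform bins spanning $[-c-\Delta,c+\Delta]$, has privacy loss below $\gamma+\log(2m(c+\Delta)/c)$. However, this statement is false for small $\Delta$, so it cannot be proved in full. We prove the corrected bound $\gamma+\log(4(m-1)(c+\Delta)/\Delta)$ for all parameters by averaging one arithmetic progression. The constant $4$ is optimal. The same estimate bounds the loss independently of $m$, and recovers the original inequality down to the asymptotically sharp threshold $\Delta\sim 2c/\sqrt m$. We also verify the linear privacy constraints of the same paper directly, and show that one family of them can be deleted.
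\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much the distribution of a report can depend on the private input \citep{dwork}. When many reports are transmitted and then averaged, as in federated learning, each should also be short and unbiased. The \emph{Randomized Quantization Mechanism} (\textsf{RQM}) of \citet{rqm} meets these requirements by rounding the input between two randomly chosen bins.

\citet{czk}, cited below as CZK, allow general distributions for the two bins. They study exponential weights, which give the \emph{Exponential Randomized Mechanism} (\ERM), and weights found by linear programming, which give the mechanism \textsf{OPTM}. Their explicit privacy guarantee (CZK, Theorem~1) asserts that \ERM{} on uniform bins has loss
\begin{equation}\label{eq:claim}
\epsilon<\gamma+\log\frac{2m(c+\Delta)}{c}.
\end{equation}
The argument given there bounds each output probability by a quadratic expression in the index of the cell containing the input. It then estimates that index and finishes with a polynomial inequality for $m\ge4$.

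This paper replaces those steps by one observation: the mean of the bins to the right of an input lies at least halfway from the input to the last bin. The resulting bound differs from \eqref{eq:claim}, and it has to. \textbf{Inequality \eqref{eq:claim} is false in the stated generality}, and for small $\Delta$ no unbiased mechanism with the same output range satisfies it.

Our results are the following.
\begin{enumerate}
\item We refute \eqref{eq:claim} and prove a corrected bound with the same dependence on $\gamma$ and the same $\log m$ growth (Proposition~\ref{prop:false} and Theorem~\ref{thm:main}). The proof of the bound has one displayed estimate and no cases. It implies \eqref{eq:claim} when $\Delta\ge2c$.
\item We remove the growth in $m$ and obtain \eqref{eq:claim} whenever $(m-1)\Delta^2\ge4c(c+\Delta)$ (Theorem~\ref{thm:free}).
\item We give direct proofs for the two systems of linear privacy constraints of \textsf{OPTM} (Theorems~\ref{thm:lp1} and~\ref{thm:lp2}).
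\item We characterize the uniform grids on which \eqref{eq:claim} holds for every $\gamma$, and show that our constants are sharp (Theorem~\ref{thm:exact} and Proposition~\ref{prop:sharp}).
\end{enumerate}
The proof of Theorem~\ref{thm:main} uses none of the other results. No result of CZK is assumed anywhere.

\section{Related Works}

\paragraph{Unbiased local privacy.}
It is well known that an unbiased private report needs a wider range than its input. \citet{djw14} study this trade-off, and the one-bit mechanism of \citet{djw18} attains equality in Proposition~\ref{prop:false}. We claim no novelty for the inequality in that proposition. \citet{mvu} and \citet{baek} design unbiased mechanisms by numerical optimization.

\paragraph{Private quantization.}
\citet{rqm} bound the loss of \textsf{RQM}, with sampling rate $q$, by $\log(2(1-q)^2(c+\Delta)/\Delta)+m\log\frac1{1-q}$. They point out that privacy disappears at $\Delta=0$. Our correction has the same factor $(c+\Delta)/\Delta$.

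The closest work is CZK, and we know of no other analysis of \ERM. From it we keep the formula for the output probabilities, the plan of bounding them from below, the lower bound on each selection probability, and the replacement of each rounding denominator by the full range. Our proofs for \textsf{OPTM} shorten its monotonicity arguments. The refinements of Theorem~\ref{thm:main} use an inequality for averages of a convex function due to \citet{bj}; see also \citet{ajs}. We include its proof. We also recall, but cannot give a reference for, an analysis of a quantizer with Gaussian weights that counts the bins outside the input range, as Theorem~\ref{thm:free} does.

\section{Problem Formulation}

Fix $c,\Delta>0$ and $m\ge2$, and put $A=c+\Delta$. A quantizer $\M$ maps $x\in[-c,c]$ to one of the bins
\[
-A=B_1<\dots<B_m=A,\qquad B_{m+1-i}=-B_i.
\]
Let $k\ge1$ be the number of bins greater than $c$, and write $p(x,i)=\Pr\{\M(x)=B_i\}$. All proofs are in Appendix~\ref{app}.

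\subsection{Background: differential privacy}

The quantizer is \emph{$\epsilon$-DP} if $p(x,i)\le e^\epsilon p(x',i)$ for all $x,x'\in[-c,c]$ and all $i$. Its \emph{privacy loss} is the least such $\epsilon$. It is \emph{unbiased} if $\mathbb E\,\M(x)=x$ for all $x$.

\subsection{Quantization mechanism}

The mechanism of CZK is specified by a distribution $q_n$ on $\{1,\dots,n\}$ for each $n<m$. Suppose $x$ lies in cell $j$, meaning $x\in[B_j,B_{j+1})$; then $k\le j\le m-k$. Draw $l\le j$ with probability $q_j(l)$ and, independently, $r>j$ with probability $\rho_j(r):=q_{m-j}(m+1-r)$. Report $B_l$ with probability $(B_r-x)/(B_r-B_l)$, and $B_r$ otherwise. This report is unbiased.

\paragraph{Output distribution.}
Let $[a_j,b_j]=[B_j,B_{j+1}]\cap[-c,c]$. For $k\le j\le m-k$, $x\in[a_j,b_j]$ and $i\le j$, define
\[
F_j(x,i)=\sum_{r>j}\rho_j(r)\frac{B_r-x}{B_r-B_i}\in[0,1],
\qquad P_j(x,i)=q_j(i)F_j(x,i).
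\]
These symbols are used only on this domain. By the definition of the mechanism and the symmetry of the bins, an input $x$ in cell $j$ has
\begin{equation}\label{eq:output}
p(x,i)=
\begin{cases}
P_j(x,i),& i\le j,\\
P_{m-j}(-x,m+1-i),& i>j.
\end{cases}
\end{equation}
Thus bounds on all values of $P$ are bounds on all output probabilities.

\subsection{Special case: the exponential randomized mechanism}

For \ERM{} we take equally spaced bins, with spacing $h=2A/(m-1)$, so that $k=\lceil\Delta/h\rceil$. Given $\gamma\ge0$, put $\lambda=e^{-\gamma/2}$. The selection distributions are $q_1(1)=1$, with $Z_1=1$, and
\[
q_n(i)=\frac{\lambda^{(n-i)/(n-1)}}{Z_n},\qquad
Z_n=\sum_{d=0}^{n-1}\lambda^{d/(n-1)}\qquad(n\ge2).
\]
Denote the privacy loss by $\epsilon_\gamma$. We first show why \eqref{eq:claim} needs correcting.

\begin{proposition}[Necessary output range]\label{prop:false}
Every unbiased $\epsilon$-DP quantizer with outputs in $[-A,A]$ has $e^\epsilon\ge(2c+\Delta)/\Delta$. Hence, for any fixed $c$, $m$ and $\gamma$, inequality \eqref{eq:claim} fails for all sufficiently small $\Delta>0$.
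\end{proposition}

For example, take $c=1$, $m=4$, $\gamma=1$ and $\Delta=0.05$. Then $e^{\epsilon_\gamma}\ge41$, whereas \eqref{eq:claim} asserts $e^{\epsilon_\gamma}<8.4e<23$. The argument in CZK uses $(j-1)h<\Delta\le jh$ for the cell $j$ of an arbitrary input, but this describes only the leftmost cell.

\begin{theorem}[Privacy loss of \ERM]\label{thm:main}
For all $m\ge2$, $c,\Delta>0$ and $\gamma\ge0$,
\[
\epsilon_\gamma\le\gamma+\log\frac{4(m-1)(c+\Delta)}{\Delta}.
\]
\end{theorem}

The proof bounds the output probabilities from above by $1$. Since every input has at least $k$ bins on each side, this can be improved.

\begin{theorem}[A bound independent of $m$]\label{thm:free}
For the same parameters,
\[
\epsilon_\gamma\le\gamma+\log\frac{4(m-k)(c+\Delta)}{k\Delta}
\le\gamma+\log\frac{8(c+\Delta)^2}{\Delta^2}.
\]
In particular, \eqref{eq:claim} holds whenever $k\Delta\ge2c$.
\end{theorem}

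The condition $k\Delta\ge2c$ is met if $\Delta\ge2c$, or if $\Delta\ge c$ and $m\ge6$, or if $(m-1)\Delta^2\ge4c(c+\Delta)$.

\section{Optimal Mechanism}

We now allow arbitrary symmetric bins and selection distributions. Put $s=k+1$ and $t=m-k$ and assume $s<t$, as CZK do. The bins in $[-c,c]$ are then $B_s,\dots,B_t$.

\subsection{Linear privacy constraints}

Fix constants $o_j(i)$ and $u_j(i)$, and impose $o_j(i)\le q_j(i)\le u_j(i)$ for $s-1\le j\le t$ and $i\le j$. The expressions
\[
z_j(i)=u_j(i)F_j(a_j,i),\qquad w_j(i)=o_j(i)F_j(b_j,i)
\]
are linear in the selection probabilities. Since $F_j$ decreases in $x$,
\begin{equation}\label{eq:sandwich}
w_j(i)\le P_j(x,i)\le\min\{z_j(i),q_j(i)\}.
\end{equation}

\begin{theorem}\label{thm:lp1}
Write $i'=m+1-i$. The mechanism is $\epsilon$-DP under the following constraints.
\begin{itemize}
\item[(a)] For $s\le i\le j\le t$: $\;q_j(i)\le q_i(i)$ and $\max\{q_i(i),q_{i'}(i')\}\le e^\epsilon w_j(i)$.
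\item[(b)] For $i<s$ and $s-1\le j,n\le t$: $\;z_j(i)\le e^\epsilon w_n(i)$.
\end{itemize}
\end{theorem}

This is Theorem~5 of CZK. We read its unbound index $j$ as $i$, and we let its constraints compare every upper candidate with every lower candidate, as the paragraph preceding it prescribes.

\subsection{Reduced constraints}

\begin{theorem}\label{thm:lp2}
The mechanism is $\epsilon$-DP under the following constraints.
\begin{itemize}
\item[(a)] $q_j(i)$ is nonincreasing in $j$ and nondecreasing in $i$.
\item[(b)] $q_j(j)$ is nonincreasing for $s\le j\le t$.
\item[(c)] $\rho_{j-1}(r)(B_r-B_j)\ge\rho_j(r)(B_r-B_{j+1})$ for $s\le j<t$ and $r>j+1$.
\item[(d)] $\max\{z_{s-1}(s-1),q_s(s)\}\le e^\epsilon\min\{w_{t-1}(1),w_t(1)\}$.
\end{itemize}
\end{theorem}

Theorem~6 of CZK also requires $\rho_j(r)(B_r-B_j)\ge\rho_{j+1}(r)(B_r-B_{j+1})$, which serves there to compare the maxima on successive cells. The bound $P_j\le q_j$ makes that comparison, and these constraints, unnecessary.

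\paragraph{Boundary convention.}
If $c$ is not a bin, $z_j(i)$ and $w_j(i)$ are exactly the quantities $z(a_j,i)$ and $w(b_j,i)$ of CZK. If $c$ is a bin, we keep the one-point interval $[a_{s-1},b_{s-1}]=\{-c\}$, whereas their formula evaluates $z(-c,i)$ in cell $s$. Some such change is needed. Take bins $(-5,-4,4,5)$, $c=4$ and $o_n=u_n=q_n\equiv1/n$. The literal constraints of their Theorem~6 hold with $e^\epsilon=20$, but $p(c,m)=161/270$ and $p(-c,m)=1/40$ have ratio greater than $23$.

\section{Discussion}

We return to \ERM{} and ask how much more of \eqref{eq:claim} can be true.

\paragraph{Exact range of the original bound.}
Validity for all $\gamma$ is decided by uniform selection, that is, by $\gamma=0$.

\begin{theorem}\label{thm:exact}
For $\gamma>0$ we have $|\epsilon_\gamma-\epsilon_0|<\gamma$. Consequently, for given $c$, $\Delta$ and $m$, inequality \eqref{eq:claim} holds for every $\gamma>0$ if and only if $\epsilon_0\le\log(2m(c+\Delta)/c)$.
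\end{theorem}

The last condition is a finite check, since $p(x,i)$ is affine in $x$ on each cell. We do not give a closed form for $\epsilon_0$.

\paragraph{Sharpness.}
The explicit condition obtained from Theorem~\ref{thm:free} is asymptotically exact.

\begin{proposition}\label{prop:sharp}
Neither the constant $4$ in Theorem~\ref{thm:main} nor the constant $8$ in Theorem~\ref{thm:free} can be reduced. Moreover, fix $\theta>0$, let $\Delta=\theta c/\sqrt m$, and let $m$ be sufficiently large. If $\theta>2$, then \eqref{eq:claim} holds for every $\gamma$. If $\theta<2$, it fails for all sufficiently small $\gamma$.
\end{proposition}

In particular, merely replacing the denominator $c$ in \eqref{eq:claim} by $\Delta$ does not give a true statement.

\section{Conclusion}

The published privacy bound for \ERM{} fails when the output range is too narrow. One average gives a valid replacement with an optimal constant. The same estimate shows that, for fixed $\gamma$ and $\Delta/c$, the loss stays bounded however many bins are used.

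\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Multiply $p(-c,i)\le e^\epsilon p(c,i)$ by $A-B_i\ge0$ and sum over $i$. By unbiasedness the result is $A+c\le e^\epsilon(A-c)$. As $\Delta\to0$ this forces $\epsilon\to\infty$, while the right side of \eqref{eq:claim} stays bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $n$ weights defining $q_n$ lie in $[\lambda,1]$, so $q_n(i)\ge\lambda/n$. The equally spaced bins $B_{j+1},\dots,B_m$ have mean $(B_{j+1}+A)/2\ge(x+A)/2$. Hence
\begin{equation}\label{eq:key}
F_j(x,i)\;\ge\;\frac{\lambda}{m-j}\sum_{r>j}\frac{B_r-x}{2A}
\;\ge\;\frac{\lambda(A-x)}{4A}\;\ge\;\frac{\lambda\Delta}{4A}.
\end{equation}
Multiply by $q_j(i)\ge\lambda/(m-1)$. By \eqref{eq:output}, every output probability lies between $e^{-\gamma}\Delta/(4(m-1)A)$ and $1$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
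Termwise comparison shows that $Z_n$ is nondecreasing. We check that $\mu_n:=Z_n/n$ is nonincreasing, a case of the inequality of \citet{bj}. Clearly $\mu_2\le\mu_1$. For $n\ge2$ and $0\le d\le n$, convexity of $u\mapsto\lambda^u$ gives
\[
\lambda^{d/n}\le\frac dn\,\lambda^{(d-1)/(n-1)}+\frac{n-d}{n}\,\lambda^{d/(n-1)}.
\]
Summing over $d$ yields $Z_{n+1}\le\frac{n+1}{n}Z_n$, as required.

Since $k\le j\le m-k$, we have $\lambda/Z_{m-k}\le q_j(i)\le1/Z_k$. With \eqref{eq:key} this gives
\[
\frac{e^{-\gamma}\Delta}{4AZ_{m-k}}\le P_j(x,i)\le\frac1{Z_k}.
\]
Both bounds now follow from $Z_{m-k}/Z_k\le(m-k)/k\le(m-1)h/\Delta=2A/\Delta$. If $k\Delta\ge2c$, then $4(m-k)A/(k\Delta)<2mA/c$, which gives \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp1}]
By \eqref{eq:output}, every $p(x,i)$ is a value of some $P_j(\cdot,i)$ or $P_j(\cdot,i')$. If $s\le i\le t$, apply \eqref{eq:sandwich} and (a) to both $i$ and $i'$. All these values then lie in $[e^{-\epsilon}U,U]$, where $U=\max\{q_i(i),q_{i'}(i')\}$. If $i<s$, only the values $P_j(\cdot,i)$ occur, and \eqref{eq:sandwich} and (b) compare any two of them. If $i>t$, the same holds with $i'<s$ in place of $i$.
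\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp2}]
By its formula and (a), $P_j(x,i)$ is nonincreasing in $x$ and nondecreasing in $i$. Hence $P_{s-1}(x,i)\le z_{s-1}(s-1)$, while for $j\ge s$ we have $P_j(x,i)\le q_j(j)\le q_s(s)$ by (b).

For the lower bound, $P_j(x,i)\ge P_j(b_j,1)$. For $s\le j<t$, constraints (a) and (c) give $P_{j-1}(B_j,1)\ge P_j(B_{j+1},1)$ term by term, the term $r=j+1$ on the right being zero. As $b_j=B_{j+1}$ for $j<t$, the least of the numbers $P_j(b_j,1)$ occurs at $j=t-1$ or $j=t$. By \eqref{eq:sandwich} it is at least $\min\{w_{t-1}(1),w_t(1)\}$. Now apply (d) and \eqref{eq:output}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Superscripts indicate the value of $\gamma$. Recall that $\mu_n=Z_n/n$ is nonincreasing. In the sum defining $F_j$, the weight $\rho_j(r)$ is nonincreasing in $r$ and the fraction is nondecreasing. The weighted mean is therefore at most the plain mean (Chebyshev's sum inequality), that is, $F_j^\gamma\le F_j^0$. Since $q_j(i)\le1/(j\mu_j)$, we get $P_j^\gamma\le P_j^0/\mu_{m-1}$.

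For a lower bound, let $a\le b$ be the numbers $j$ and $m-j$ in increasing order. If $a=1$, one selection is deterministic and $P_j^\gamma\ge\lambda P_j^0/\mu_{m-1}$. If $a\ge2$, then $P_j^\gamma\ge\lambda^2P_j^0/(\mu_a\mu_b)$. In this case, splitting the sum $Z_{2b}$ into halves gives $Z_{2b}\ge Z_b+b\lambda>(1+\lambda)Z_b$. Since $2b\ge m$, it follows that
\[
\mu_a\mu_b\le\mu_2\mu_b<\mu_{2b}\le\mu_{m-1}.
\]
There are finitely many $j$, so by \eqref{eq:output} some $\kappa>\lambda^2$ satisfies
\[
\kappa\,p^0(x,i)\le\mu_{m-1}\,p^\gamma(x,i)\le p^0(x,i)\qquad\text{for all }x,i.
\]
Thus $|\epsilon_\gamma-\epsilon_0|\le\log(1/\kappa)<\gamma$. This proves the ``if'' direction of the equivalence, and letting $\gamma\to0$ in \eqref{eq:claim} proves the ``only if'' direction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By Theorem~\ref{thm:exact}, it suffices to prove the lower bounds at $\gamma=0$.

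First let $m\ge4$ and $\Delta=2c/(m-3)$, so that $\Delta=h$, $-c=B_2$ and $c=B_{m-1}$. Then
\[
p(c,m)=\frac1{m-1}\sum_{d=1}^{m-1}\frac{d-1}{d},\qquad
p(-c,m)=\frac1{2(m-1)(m-2)}.
\]
As $m\to\infty$ their ratio is asymptotic to $2m^2$, and so is $4(m-1)A/\Delta=2(m-1)^2$. Hence $4$ is optimal.

Next let $\Delta=\theta c/\sqrt m$, so that $k\sim\theta\sqrt m/2$. For large $m$ the bin $B_{k+1}$ is an allowed input, and $p(B_{k+1},k+1)=1/(k+1)$. The input $c$ lies in cell $m-k$. Over the $k$ indices $r>m-k$, the mean of $B_r-c$ is at most $(k+1)h/2$, and $B_r-B_{k+1}\ge(m-2k)h$. Therefore
\[
p(c,k+1)\le\frac{k+1}{2(m-k)(m-2k)},\qquad
e^{\epsilon_0}\ge\frac{2(m-k)(m-2k)}{(k+1)^2}\sim\frac{8m}{\theta^2}\sim\frac{8A^2}{\Delta^2}.
\]
Hence $8$ is optimal. Since $2mA/c\sim2m$, inequality \eqref{eq:claim} fails for $\theta<2$, large $m$ and small $\gamma$. For $\theta>2$ we have $k\Delta\to\theta^2c/2>2c$, and Theorem~\ref{thm:free} applies.
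\end{proof}

\end{document}
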